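# Inference Under Narrative Restrictions Chosen with Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian structural vector autoregression with $n$ variables and $p\ge1$ lags in which the true sign of one shock is reported at $K$ dates. We ask how short a level-$\alpha$ confidence interval for an impulse response can be if it must be valid however the dates were chosen. The sample size $T$ grows with $n$, $p$ and $K$ fixed. We show that: 1) if $n>3K+1$, the robust credible region of Giacomini, Kitagawa and Read (2021) is valid, and so is the estimated conditional identified set with $T^{-\rho}$ removed from each end, for any $\rho>2K/(n-1+K)$, an exponent that no procedure can improve; 2) if $n<3K+1$, there are parameter values at which the region's worst-case limiting coverage is at most $\Pr(\chi_{np}\le\Phi^{-1}(\alpha))$; 3) at a regular endpoint where more than $(n-1)/3$ restrictions bind, every valid interval must add $\sqrt{np}$ standard errors, less an explicit correction, with probability near $\alpha$ on average over the autoregressive coefficients, even when the dates are in fact random; and 4) one interval is valid for all $n$ and $K$ and adds at most $\sqrt{np}+O(1)$ standard errors at regular endpoints.

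**JEL classification:** C12, C32

**Keywords:** Conditional identified set, lower bound, post-selection inference, robust credible region

## 1 Introduction

Historical accounts often reveal the sign of a macroeconomic shock in a few episodes. Antolín-Díaz and Rubio-Ramírez (2018) impose such information on a structural vector autoregression (SVAR) as 'narrative restrictions' (NR). Giacomini, Kitagawa and Read (2021) (GKR) supply the frequentist theory. They call the impulse responses compatible with the NR and the realized data the 'conditional identified set'. Their Theorem 6.4 shows that the robust credible region of Giacomini and Kitagawa (2021) covers this set, and hence the true response, in large samples.

GKR leave open two related questions. The first is whether the region can be shortened. It does not shrink to a point, although their Proposition 4.1 implies that a single restriction can point-identify the response. The second is what happens when the narrative dates depend on the data, which their Section 3.4.2 sets aside for future work. Episodes are nearly always picked after the event and by no stated rule.

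This paper determines how far the region can be improved when the reported signs are true but the dates may have been chosen in any way. We call an interval that keeps its level under every such choice 'valid under hindsight'. The answer turns on whether the number of variables $n$ exceeds $3K+1$, where $K$ is the number of restrictions. We reach it in three steps.

First, we examine the region itself. When $n>3K+1$, it covers the true response for all true reports at once, with probability tending to one. One can even ignore estimation error and trim the estimated set by $T^{-\rho}$ for any $\rho>2K/(n-1+K)$. When $n<3K+1$, the region can fail badly. With six variables, one lag and two restrictions, a 68 per cent region can have limiting coverage below 0.1 per cent.

Second, we prove lower bounds for every procedure that is valid under hindsight. They concern its behavior when the dates are drawn at random, so they rule out procedures that widen only for suspicious dates. Consider a regular endpoint of the conditional identified set at which $J$ restrictions bind. With probability at least $\alpha$ in the limit, it cannot be trimmed by $T^{-\rho}$ for any $\rho<2J/(n-1+J)$. If $n<3J+1$, the estimated endpoint must instead be moved outward by $\sqrt{np}$ standard errors, less an explicit correction. This second bound holds on average over the autoregressive coefficients.

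Third, we construct an interval that is valid under hindsight for all $n$ and $K$. Its critical value has $np+1$ degrees of freedom, whatever the number of restrictions. For impact responses, it matches the lower bound to first order as the number of lags grows.

The closest earlier work is GKR and Giacomini, Kitagawa and Read (2022), who compare NR with the use of shock signs as a proxy. In his discussion of the latter, Plagborg-Møller (2022) stresses the role of assumptions about how narrative information arrives. He proposes a permutation test, which needs the proxy to be independent of the other shocks. We make no assumption of that kind.

Reducing arbitrary selection to simultaneous coverage is the approach of Berk et al. (2013), who show that critical values of Scheffé's (1953) order can be needed after variable selection. Han and McCloskey (2024) study selection among partially identified parameters. In our problem the parameter is fixed and the inequalities are selected. For SVARs with traditional restrictions, Gafarov, Meier and Montiel Olea (2018) derive delta-method standard errors for the bounds, and Gafarov, Meier and Montiel Olea (2025) project a confidence ellipsoid for the whole reduced form. Our interval combines projection with testing one rotation at a time, as in Granziera, Moon and Schorfheide (2018). Our lower bounds use a variance calculation in the style of Hoeffding (1948). We know of no earlier version of the threshold or of these lower bounds.

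The results concern shock-sign restrictions on a single shock, and the asymptotics are pointwise in the parameters. We do not settle the coverage of the robust credible region when $n=3K+1$.

**Outline.** Section 2 explains the issues with two variables, and Section 3 sets up the general model. Section 4 studies the robust credible region, Section 5 states the lower bounds and Section 6 gives the new interval. Section 7 concludes. All proofs are in the appendices.

**Generic notation:** We write $e_i$ for the $i$th coordinate vector, $\|\cdot\|$ for Euclidean length and $\Phi$ for the standard normal distribution function. The length of a standard normal vector in $\mathbb R^k$ is $\chi_k$, and $\chi_{k,\alpha}$ is its $\alpha$-quantile. The unit sphere of $\mathbb R^n$ is $\mathbb S$, with uniform probability measure $\mu$. The level $\alpha\in(0,1)$ is fixed.

## 2 Bivariate example

This section is informal, and the proofs do not rely on it.

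### 2.1 Known reduced form

Suppose that the innovations $z_t\sim N(0,I_2)$ are observed and that the shock of interest is $q'z_t$, with $q=(\cos\theta,\sin\theta)'$. Reporting its sign $s$ at date $k$ tells us that $\theta$ lies within $\pi/2$ of the angle of $sz_k$.

If $k$ is unrelated to the shocks, the difference between the two angles is uniform on $[-\pi/2,\pi/2]$. The central fraction $\alpha$ of the admissible arc is then an exact confidence set. If $k$ may be chosen with hindsight, this gain disappears. Among $T$ dates, some place the truth within $O_p(1/T)$ of either end of the arc.

### 2.2 Estimated reduced form

Now let $z_t=y_t-Bx_t$, where $x_t$ holds the lags and $B$ is estimated by $\hat B$. About $\sqrt T$ dates place the truth within $T^{-1/2}$ of an end of the arc. At such a date the shock is mismeasured by $x_t'(\hat B-B)'q$. Since $x_t$ is independent of $z_t$, at some of these dates it points almost along the estimation error. The standardized error is then distributed as $\chi_{2p}$, and a normal critical value is too small.

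With more variables, a nearly binding restriction need not make the true response nearly extreme. For the truth to be within $\Delta$ of an upper bound set by $J$ restrictions, $J$ shocks must be of order $\Delta$. The first-order conditions in the other $n-1-J$ directions must also hold to order $\sqrt\Delta$. The expected number of such choices of dates is roughly
$$
T^J\Delta^J\Delta^{(n-1-J)/2}.
$$
This equals one at $\Delta=T^{-r_J}$, where
$$
r_J=\frac{2J}{n-1+J}. \tag{1}
$$
Estimation error matters when $r_J>1/2$, that is, when $n<3J+1$.

## 3 General framework

This section defines the model, validity under hindsight and the standard errors that appear in the results.

### 3.1 SVAR($p$)

Let $n\ge2$, $p\ge1$ and $d=np$. The data $Y=(y_1,\dots,y_T)$ follow
$$
y_t=Bx_t+\Sigma_{tr}Q\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_n),
$$
where $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and the initial values are fixed. Here $\Sigma_{tr}$ is the Cholesky factor of a positive definite $\Sigma$, and $Q$ is orthonormal. The VAR is stable, and $\Gamma$ is the stationary variance of $x_t$. The law $P_\phi$ of $Y$ depends only on $\phi=(B,\Sigma)$. Under it, the vectors $z_t(\phi)=\Sigma_{tr}^{-1}(y_t-Bx_t)$ are iid standard normal.

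Let $q$ be the first column of $Q$, so that the first shock is $q'z_t(\phi)$. The response of variable $i$ at horizon $h$ is
$$
\eta=c'q,\qquad c=c(\phi)=\Sigma_{tr}'C_h'e_i,
$$
where $C_h$ is the $h$th moving-average coefficient. GKR's sign normalization is $\nu'q\ge0$, with $\nu=\Sigma_{tr}^{-1}e_1$. The parameter space is
$$
\Theta=\{(\phi,q):\ \nu'q>0,\ |c'q|<\|c\|\},
$$
which omits only degenerate cases. The true values of $q$ and $\eta$ are $q_0$ and $\eta_0$.

Let $\hat\phi$ be the maximum likelihood estimator and let $\hat\Gamma=T^{-1}\sum_tx_tx_t'$. We use the standard facts that $\hat\Gamma-\Gamma=O_p(T^{-1/2})$ and $\sqrt T(\hat\phi-\phi)\Rightarrow N(0,\Omega)$. The matrix $\Omega$ is nonsingular and block diagonal between $B$ and $\Sigma$, and its $B$ block is $\Gamma^{-1}\otimes\Sigma$ (Lütkepohl, 2005, Chapter 3).

### 3.2 Narrative restrictions

A *report* $R$ lists $K\ge1$ distinct dates $t_k$ and signs $s_k\in\{-1,1\}$. Put $v_k=s_kz_{t_k}(\phi)$ and $v_R(\phi)=(v_1,\dots,v_K)$. The report is *true* at $(\phi,q)$ if $v_k'q\ge0$ for every $k$. The bounds $l(\phi,R)$ and $u(\phi,R)$ of the conditional identified set are the minimum and maximum of $c'q$ over
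$$
\mathcal Q(v)=\{q\in\mathbb S:\ \nu'q\ge0,\ v_k'q\ge0\text{ for all }k\}.
$$
Their values at $\hat\phi$ are $\hat l$ and $\hat u$.

**Definition 3.1.** The *hindsight coverage* of an interval $CI_T(Y,R)$ at $(\phi,q)$ is
$$
P_\phi\big(c'q\in CI_T(Y,R)\text{ for every report }R\text{ that is true at }(\phi,q)\big).
$$
The interval is *valid under hindsight* if the limit inferior of this probability is at least $\alpha$ at every point of $\Theta$.

Hindsight coverage is the smallest coverage over all rules that select a true report, since the worst rule picks a report that causes a miss whenever one exists.

As a benchmark, let $P^{ran}_{\phi,q_0}$ be the law under which the dates are drawn uniformly without replacement, independently of $Y$, and the true signs are reported.

### 3.3 Regular bounds and standard errors

We discuss upper bounds. Replacing $c$ by $-c$ gives the statements for lower bounds.

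**Definition 3.2.** For $1\le J\le\min(K,n-1)$, the *regular set* $\mathcal E_J(\phi)$ consists of those $v\in\mathbb R^{nK}$ for which there are $q^*\in\mathbb S$, $u>0$, a set $\mathcal I$ of $J$ indices and multipliers $\lambda_k>0$ such that
$$
uq^*=c+\sum_{k\in\mathcal I}\lambda_kv_k. \tag{2}
$$
We also require that the $v_k$ with $k\in\mathcal I$ are linearly independent and orthogonal to $q^*$, that $v_k'q^*>0$ for $k\notin\mathcal I$, and that $\nu'q^*>0$.

Equation (2) implies that, for every $q\in\mathbb S$,
$$
u-c'q=\frac u2\|q-q^*\|^2+\sum_{k\in\mathcal I}\lambda_kv_k'q. \tag{3}
$$
So $u$ is the upper bound and $q^*$ is the unique maximizer. Up to a null set, regularity just means that the bound is positive, exactly $J$ restrictions bind and the normalization is slack.

The vector $uq^*$ is the residual from projecting $c$ on the binding vectors. Hence regularity is an open condition on $(\phi,v)$, and $u$, $q^*$ and $\lambda$ are smooth where it holds. The probability
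$$
P_J(\phi,q_0)=P^{ran}_{\phi,q_0}\big(v_R(\phi)\in\mathcal E_J(\phi)\big)
$$
does not depend on $T$. It is positive whenever $\eta_0>0$ (Lemma A.1).

The bound is estimated with error because both the shocks and the responses are. To describe these errors, let
$$
\psi(\phi,a)=\frac{e_i'C_h\Sigma a}{(a'\Sigma a)^{1/2}}
$$
be the response to the shock that is proportional to $a'(y_t-Bx_t)$. With $a(q)=(\Sigma_{tr}^{-1})'q$, we have $\psi(\phi,a(q))=c'q$. Define $Z(q)=(\xi(q)',\zeta(q))'\in\mathbb R^{d+1}$ by
$$
\begin{aligned}
\xi(q)&=\sqrt T\,\hat\Gamma^{1/2}(\hat B-B)'a(q),\\
\gamma_1'\xi(q)+\gamma_2\zeta(q)&=\sqrt T\,\{\psi(\phi,a(q))-\psi(\hat\phi,a(q))\}.
\end{aligned} \tag{4}
$$
Here $\gamma_1$ is the limiting covariance of the two right-hand sides. The scalar $\gamma_2$ is the limiting standard deviation of the second after regression on the first. By the delta method, $Z(q)\Rightarrow N(0,I_{d+1})$.

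This definition requires $\gamma_2>0$. The derivative of $\psi$ with respect to $\Sigma$ in the direction $\Sigma_{tr}H\Sigma_{tr}'$ is $\{c-(c'q)q/2\}'Hq$, which is nonzero for some symmetric $H$ when $c\ne0$. Since $\Omega$ is block diagonal, $\gamma_2>0$ follows. Thus $\gamma(\phi,q)=(\gamma_1',\gamma_2)'$ is smooth, and $q\mapsto Z(q)$ has a Lipschitz constant that is $O_p(1)$.

For a regular report, write $\gamma=\gamma(\phi,q^*)$ and
$$
\Lambda=\|\lambda\|,\qquad g=\frac1\Lambda\Gamma^{-1/2}\sum_{k\in\mathcal I}\lambda_ks_kx_{t_k},\qquad D=\gamma+\Lambda\binom g0,\qquad \sigma=\|D\|. \tag{5}
$$
Lemma A.4 shows that $\sigma/\sqrt T$ is the usual delta-method standard error of $\hat u$. A hat on any of these quantities means that it is evaluated at $\hat\phi$ and $\hat\Gamma$.

### 3.4 Discussion

The harmful reports in Section 2 involve shocks near zero, whereas narrative episodes are meant to involve large shocks. A researcher who is sure of a minimum size can impose it as a further restriction. Under sign restrictions alone, a regular bound is attained at a parameter value for which $J$ of the reported shocks are exactly zero. Such values therefore determine where the interval ends.

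## 4 Robust Bayesian inference under hindsight

This section shows that the validity of GKR's procedure changes at $n=3K+1$. We assume the usual Bernstein–von Mises property.

**Assumption 4.1.** The reduced-form posterior depends only on $Y$. If $\tilde\phi$ is a draw from it, the conditional law of $\sqrt T(\tilde\phi-\hat\phi)$ converges weakly to $N(0,\Omega)$ in $P_\phi$-probability.

As in GKR's Algorithm 1, draws with an empty conditional identified set are discarded. The *robust credible region* is a shortest interval containing $[l(\tilde\phi,R),u(\tilde\phi,R)]$ with posterior probability at least $\alpha$. Its one-sided version is the half-line that ends at the posterior $\alpha$-quantile of $u(\tilde\phi,R)$.

**Theorem 4.2.** *Let $(\phi,q_0)\in\Theta$ and let Assumption 4.1 hold.*

*(i) If $n>3K+1$, the hindsight coverage of the robust credible region tends to one. So does that of $[\hat l+T^{-\rho},\,\hat u-T^{-\rho}]$, for every $\rho>r_K$.*

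*(ii) If $n<3K+1$ and $\eta_0>0$, the hindsight coverage of the one-sided region has limit superior at most*
$$
\Pr\big(\chi_{np}\le\Phi^{-1}(\alpha)\big). \tag{6}
$$
*If also $e_i'C_he_1\le0$, the same bound holds for the two-sided robust credible region.*

*Proof.* See Appendix B.

In part (i), $r_K<1/2$, so the amount trimmed can be of larger order than the standard error. In part (ii), the bound (6) is always below $\alpha$. For $\alpha=0.68$ and one lag, it is about $0.10$ when $n=2$ and $0.0002$ when $n=6$. The extra condition for the two-sided region holds for the impact response of every variable other than the first.

In a six-variable system, one shock-sign restriction is therefore safe from hindsight and two are not. There is no conflict with GKR's Theorem 6.4, in which the dates are fixed.

## 5 Lower bounds under hindsight

We now consider an arbitrary interval that is valid under hindsight, with upper endpoint $U=U_T(Y,R)$. It may use the whole sample in any way. Both results describe what it must do when the dates are actually random.

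**Theorem 5.1.** *Let the interval be valid under hindsight. Let $(\phi,q_0)\in\Theta$, $1\le J\le\min(K,n-1)$ and $0<\rho<r_J$. Then*
$$
\liminf_{T\to\infty}P^{ran}_{\phi,q_0}\Big(v_R(\phi)\in\mathcal E_J(\phi),\ \ U\ge u(\phi,R)-T^{-\rho}\Big)\ge\alpha P_J(\phi,q_0).
$$
*This remains true if the procedure is given the value of $\phi$.*

*Proof.* See Appendix B.

Taking $J=K$ and $\eta_0>0$ shows that the exponent in Theorem 4.2(i) is sharp. The theorem also limits the use that can be made of GKR's point-identification result. At a regular bound, a valid interval can cut a fixed amount from the conditional identified set only with the probability $1-\alpha$ with which it is allowed to fail.

When $n<3J+1$, the interval has to extend beyond the estimated set. The next theorem says how far. Some averaging over $B$ is needed, because a procedure can do well at one value of $B$ by guessing it.

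**Theorem 5.2.** *Let the interval be valid under hindsight, and let $J\le\min(K,n-1)$ satisfy $n<3J+1$. Fix $\Sigma$ and $q_0$. Let $\pi$ be a bounded continuous probability density on the set of $B$ with $(B,\Sigma,q_0)\in\Theta$. For $b\in\mathbb R$, let $F$ be the event that $v_R(\hat\phi)\in\mathcal E_J(\hat\phi)$ and*
$$
U\ge\hat u+\Big(b-\frac{2\|\hat\gamma\|}{\hat\Lambda}\Big)\frac{\hat\sigma}{\sqrt T}.
$$
*Then, with $\zeta$ standard normal and independent of $\chi_{np}$,*
$$
\liminf_{T\to\infty}\int P^{ran}_{\phi,q_0}(F)\,\pi(B)\,dB\ \ge\ \big\{\alpha-\Pr(\chi_{np}-|\zeta|\le b)\big\}\int P_J(\phi,q_0)\,\pi(B)\,dB .
$$

*Proof.* See Appendix B.

Since $E(\chi_d-\sqrt d)^2\le E(\chi_d^2-d)^2/d=2$, taking $b=\sqrt{np}-r$ with $r>0$ makes the factor in braces at least $\alpha-6/r^2$. The large critical value is thus needed for a fraction of ordinary regular reports that is close to $\alpha$. The reason is that almost any such report could also have come from a harmful rule under some other parameter value.

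For an impact response, the limiting distribution of the correction $2\|\hat\gamma\|/\hat\Lambda$ depends on neither $B$ nor $p$. The required number of standard errors is then at least $\sqrt{np}-O_p(1)$, where $T\to\infty$ first and $p$ grows afterwards.

## 6 Frequentist coverage under hindsight

Projecting a confidence ellipsoid for all of $\phi$ is valid under hindsight, but it uses $n^2p+n(n+1)/2$ degrees of freedom. For a given candidate shock, only $np+1$ quantities matter: the lag coefficients of one equation and the response itself.

Consider the pairs $(q,Z)$, with $q\in\mathbb S$ and $Z=(\xi',\zeta)'\in\mathbb R^{d+1}$, that satisfy
$$
\hat\nu'q\ge0,\qquad \|Z\|\le\chi_{d+1,\alpha},\qquad s_k\Big(q'\hat z_{t_k}+\frac{x_{t_k}'\hat\Gamma^{-1/2}\xi}{\sqrt T}\Big)\ge0\ \text{ for all }k. \tag{7}
$$
Let $CI_T^*$ be the smallest interval containing $\hat c'q+\gamma(\hat\phi,q)'Z/\sqrt T$ for all such pairs, and let $U^*$ be its upper endpoint. On the vanishing event that $\gamma(\hat\phi,\cdot)$ is undefined, set $CI^*_T=\mathbb R$.

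**Theorem 6.1.** *For all $n\ge2$ and $K\ge1$, $CI_T^*$ is valid under hindsight. Whenever $\gamma(\hat\phi,\cdot)$ is defined and $v_R(\hat\phi)\in\mathcal E_J(\hat\phi)$ for some $J$,*
$$
U^*\le\hat u+\chi_{np+1,\alpha}\frac{\hat\sigma}{\sqrt T}+\frac{\hat L^2\chi^2_{np+1,\alpha}}{2\hat uT},
$$
*where $\hat L=O_p(1)$ is the Lipschitz constant of $\gamma(\hat\phi,\cdot)$ on $\mathbb S$.*

*Proof.* See Appendix B.

Because $\chi_{np+1,\alpha}=\sqrt{np}+O(1)$, this has the same leading term as Theorem 5.2. With six variables, twelve lags and $\alpha=0.68$, the critical value is about $8.8$, against $21.6$ for full projection. These figures describe the limit. The worst rule must find lags that point in a given direction in $\mathbb R^{np}$, so the lower bound may be approached slowly when $np$ is large.

## 7 Conclusion

When narrative dates may have been chosen with hindsight, regular bounds of the conditional identified set cannot be improved by a fixed amount, except with probability $1-\alpha$. If $n>3K+1$, GKR's region is valid, and the estimated set can be trimmed at a rate whose exponent we determine. If $n<3K+1$, the region can be too short, and a critical value with $np+1$ degrees of freedom restores validity.

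Theorems 5.1 and 6.1 also hold when $n=3K+1$, but the coverage of the robust credible region in that case remains open. We have also not treated traditional sign restrictions or restrictions on the historical decomposition, both of which GKR use in their application.

## Appendix A Auxiliary results

Fix $\phi$ with $c\ne0$. Put $m=n-1$ and $\beta=(m+J)/2$, so that $r_J=J/\beta$ and $\beta\ge J$. We write $v_R$ for $v_R(\phi)$. The vectors $V=(V_1,\dots,V_K)\in\mathbb R^{nK}$ and $G\in\mathbb R^d$ are standard normal. The letter $C$ denotes constants that do not depend on $T$, $\Delta$, $q$ or $R$.

Let $\mathcal K$ be a compact subset of $\mathcal E_J(\phi)$. On $\mathcal K$, both $u$ and the multipliers are bounded above and away from zero. The slack inequalities hold with a uniform margin, and the binding vectors are uniformly linearly independent. For small $\Delta>0$, define
$$
W(v)=\{q\in\mathcal Q(v):c'q\ge u-\Delta\},\qquad \kappa(q,v)=\frac{1\{v\in\mathcal K,\ q\in W(v)\}}{\mu(W(v))},
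$$
with $\kappa=0$ when $v\notin\mathcal K$. Let $\bar\kappa(q)=E\kappa(q,V)$. Then
$$
\int\kappa(q,v)\,d\mu(q)=1\{v\in\mathcal K\},\qquad \int\bar\kappa\,d\mu=\Pr(V\in\mathcal K). \tag{A.1}
$$

**Lemma A.1.** *Let $(\phi,q)\in\Theta$ with $c'q>0$, and put $\bar v=(c'q)q-c$. Every neighborhood of $(\bar v,\dots,\bar v)$ contains a point $v^0\in\mathcal E_J(\phi)$ with $q^*=q$, $\mathcal I=\{1,\dots,J\}$ and $\lambda_k=1/J$. Moreover, $P_J(\phi,q_0)>0$ whenever $(\phi,q_0)\in\Theta$ and $\eta_0>0$.*

*Proof.* The vector $\bar v$ is nonzero and orthogonal to $q$. Since $J\le m$, there are orthonormal $o_1,\dots,o_{J-1}$ orthogonal to both. For small $\delta>0$, take
$$
v_k^0=\bar v+\delta o_k\ \ (k<J),\qquad v^0_J=\bar v-\delta\sum_{k<J}o_k,\qquad v^0_k=\bar v+\delta q\ \ (k>J).
$$
These vectors satisfy Definition 3.2.

For the last claim, use a point $q\ne q_0$ close to $q_0$ on the arc from $q_0$ to $c/\|c\|$. Then $\bar v'q_0>0$, so the open set
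$$
\mathcal H=\{v\in\mathcal E_J(\phi):v_k'q_0>0\text{ for all }k\}
$$
is nonempty. Finally, $P_J(\phi,q_0)=2^K\Pr(V\in\mathcal H)$. ∎

**Lemma A.2.** *The following hold for all small $\Delta$.*

*(a) $\Delta^\beta/C\le\mu(W(v))\le C\Delta^\beta$ for all $v\in\mathcal K$.*

*(b) Fix any $j<J$ of the $K$ vectors at arbitrary values, and let the others be independent and standard normal. Then $E\kappa(q,v)\le C\Delta^{-j}$ for every $q$. In particular, $\bar\kappa\le C$.*

*(c) If $\mathcal K$ is a ball of positive radius around a point $v^0$ given by Lemma A.1 with $q=q_0$, then $\bar\kappa(q_0)\ge1/C$.*

*Proof.* (a) By (3), every $q\in W(v)$ satisfies
$$
\|q-q^*\|\le C\sqrt\Delta,\qquad 0\le v_k'q\le C\Delta\quad(k\in\mathcal I). \tag{A.2}
$$
Conversely, these inequalities with a small constant in place of $C$ imply $q\in W(v)$. Parameterize $q$ near $q^*$ by its projection on the orthogonal complement of $q^*$. The $J$ binding vectors lie in that space. Both sets therefore have width of order $\Delta$ in $J$ directions and of order $\sqrt\Delta$ in the other $m-J$.

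(b) It suffices to treat each possible $\mathcal I$ separately. Let $w_k$ and $c_\perp$ be the projections of $v_k$ and $c$ on $q^\perp$. If $\kappa(q,v)>0$, then (2) and (A.2) give
$$
\Big\|c_\perp+\sum_{k\in\mathcal I}\lambda_kw_k\Big\|\le C\sqrt\Delta .
$$
At least $J-j\ge1$ of the binding vectors are random. Pick one, with index $k$. Since $\lambda_k\ge1/C$, the vector $w_k$ lies within $C\sqrt\Delta$ of the span of $c_\perp$ and the other binding $w$'s. That span has dimension at most $J$, so this event has probability at most $C\Delta^{(m-J)/2}$.

The components of the random vectors along $q$ are independent of the $w$'s. They satisfy (A.2) with probability at most $C\Delta^{J-j}$. Thus $\Pr(\kappa>0)\le C\Delta^{\beta-j}$, and (a) gives the claim.

(c) Write $V_k=\tau_kq_0+w_k$ with $w_k\perp q_0$. For a small fixed $\delta>0$, impose the following conditions.

- For $k\le J$, $0\le\tau_k\le\delta\Delta$.
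- For $k<J$, $\|w_k-v_k^0\|\le\delta$. For $k>J$, $\|V_k-v_k^0\|\le\delta$.
- The projection of $w_J$ on the $J$-dimensional span of $\bar v,w_1,\dots,w_{J-1}$ is within $\delta$ of $J\bar v-\sum_{k<J}w_k$. The residual $w^\perp$ has length at most $\delta\sqrt\Delta$.

These conditions have probability at least $\Delta^\beta/C$ and imply $V\in\mathcal K$. They also give coefficients $\lambda_k\in(0,2]$ with $\sum_{k\le J}\lambda_kw_k=\bar v+\lambda_Jw^\perp$. Since $c=\eta_0q_0-\bar v$, every $q\in\mathcal Q(V)$ satisfies
$$
c'q\le\Big\|c+\sum_{k\le J}\lambda_kV_k\Big\|=\Big\{\Big(\eta_0+\sum_{k\le J}\lambda_k\tau_k\Big)^2+\lambda_J^2\|w^\perp\|^2\Big\}^{1/2}\le\eta_0+\Delta .
$$
The last step uses $\eta_0>0$ and the smallness of $\delta$. As $q_0\in\mathcal Q(V)$, we have $q_0\in W(V)$. Now apply (a). ∎

Let $\operatorname{Av}$ denote the average over all reports, true or not. The next lemma is the main step. It shows that a single sample contains a representative collection of the reports that make a given $q$ nearly extreme.

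**Lemma A.3.** *Let $\Delta=T^{-\rho}$ with $0<\rho<r_J$, and let $f$ be bounded and measurable on $\mathbb R^d$. With $g_R$ given by (5),*
$$
\sup_{q\in\mathbb S}E\Big(\operatorname{Av}\big[\kappa(q,v_R)f(g_R)\big]-\bar\kappa(q)Ef(G)\Big)^2\to0 .
$$

*Proof.* Call a set of at most $2K$ dates *spread* if its elements exceed $\log T$ and differ by more than $\log T$. Given the $z_t$ at these dates, the $x_t$ at these dates are jointly normal. By stability, their conditional mean tends to zero and their conditional variance tends to $I\otimes\Gamma$. The convergence is uniform over spread sets and bounded values of the $z_t$. Their conditional law therefore converges in total variation, with the same uniformity, to that of independent $N(0,\Gamma)$ vectors. Under the limit law, $g_R$ is standard normal for each $v_R\in\mathcal K$, and it is independent across reports with disjoint dates.

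Write $X_R=\kappa(q,v_R)f(g_R)$, and recall that $\bar\kappa\le C$. It follows that $EX_R=\bar\kappa(q)Ef(G)+o(1)$ for spread reports. Likewise, $EX_RX_{\tilde R}=\{\bar\kappa(q)Ef(G)\}^2+o(1)$ when the two reports have $2K$ distinct spread dates. Reports that are not spread, and disjoint pairs that are not spread, form vanishing fractions. Their terms are bounded in expectation because the $z_t$ are iid.

Pairs that share exactly $j\ge1$ dates form a fraction $O(T^{-j})$. Condition on the innovations of the first report. Lemma A.2(b) gives $E|X_RX_{\tilde R}|\le C\Delta^{-j}$ if $j<J$, and Lemma A.2(a) gives the bound $C\Delta^{-\beta}$ otherwise. These pairs contribute at most
$$
C\sum_{1\le j<J}(T\Delta)^{-j}+CT^{-J}\Delta^{-\beta}.
$$
This tends to zero because $\rho<J/\beta\le1$. All the bounds are uniform in $q$. ∎

Let $\mathcal N_T$ be the ball of radius $T^{-1/2}\log T$ around $\phi$. Let $\mathcal B_T$ be the event that $\|x_t\|+\|z_t\|\le\log T$ for all $t\le T$. Gaussian tail bounds give $P_\phi(\mathcal B_T)\to1$. Also, $\hat\phi\in\mathcal N_T$ with probability tending to one. Under Assumption 4.1, the posterior mass of $\mathcal N_T$ tends to one in probability. On $\mathcal B_T$, every $\tilde\phi\in\mathcal N_T$ satisfies
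$$
\|c(\tilde\phi)-c\|+\|\nu(\tilde\phi)-\nu\|+\max_t\|z_t(\tilde\phi)-z_t\|\le CT^{-1/2}\log^2T. \tag{A.3}
$$

**Lemma A.4.** *The following hold uniformly over reports with $v_R\in\mathcal K$. On $\mathcal B_T$, for large $T$ and all $\tilde\phi\in\mathcal N_T$, we have $v_R(\tilde\phi)\in\mathcal E_J(\tilde\phi)$ and*
$$
u(\tilde\phi,R)-u(\phi,R)=\psi(\tilde\phi,a^*)-\psi(\phi,a^*)-\Lambda g'\Gamma^{1/2}(\tilde B-B)'a^*+O(T^{-1}\log^4T), \tag{A.4}
$$
*where $a^*=a(q^*)$. Consequently,*
$$
\sqrt T(u-\hat u)=D'Z(q^*)+o_p(1). \tag{A.5}
$$
*The estimates of $q^*$, $\Lambda$, $g$, $\gamma$ and $\sigma$ have errors $o_p(1)$, and $\sigma\ge1/C$.*

*Proof.* Regularity at $\tilde\phi$ follows from (A.3), openness and compactness. Let $\tilde a$ be the maximizer at $\tilde\phi$, expressed as a vector of coefficients on $y_t-\tilde Bx_t$. It is smooth in $\tilde\phi$. Holding $\lambda$ at its value under $\phi$, we have
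$$
u(\tilde\phi,R)=\psi(\tilde\phi,\tilde a)+\sum_{k\in\mathcal I}\lambda_ks_k\tilde a'(y_{t_k}-\tilde Bx_{t_k}),
$$
because each term in the sum is zero. At $(\phi,a^*)$, the gradient of the right side in $\tilde a$ is $\Sigma_{tr}(c-uq^*+\sum_k\lambda_kv_k)=0$. The first-order term is therefore the one in (A.4). The second derivatives of $u(\cdot,R)$ are $O(\log^2T)$ on $\mathcal B_T$, which gives the remainder.

Setting $\tilde\phi=\hat\phi$ and using (4) gives (A.5), since $\|g\|=O(\log T)$ and $\hat\Gamma-\Gamma=O_p(T^{-1/2})$. The remaining claims follow from (A.3), smoothness and $\sigma\ge\gamma_2$. ∎

## Appendix B Omitted proofs

**Proof of Theorem 4.2(i).** It suffices to consider $r_K<\rho<1/2$. Put $\Delta=T^{-\rho}$ and $\delta=\sqrt\Delta$. We show that, with probability tending to one,
$$
u(\tilde\phi,R)>\eta_0+\Delta\quad\text{for all }\tilde\phi\in\mathcal N_T\text{ and all }R\text{ true at }(\phi,q_0). \tag{B.1}
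$$
Applying this to $-c$ gives $l(\tilde\phi,R)<\eta_0-\Delta$. Taking $\tilde\phi=\hat\phi$ then proves the claim for the trimmed interval. Once $\mathcal N_T$ has posterior mass above $1-\alpha$, the robust credible region contains $[l(\tilde\phi,R),u(\tilde\phi,R)]$ for some $\tilde\phi\in\mathcal N_T$. It then contains $\eta_0$ as well.

*Step 1: duality.* Since $K+1<n$, the cone defined by the restrictions and the normalization contains a line. So no posterior draw is discarded, and $u(\tilde\phi,R)\ge0$. This proves (B.1) when $\eta_0<0$. Assume from now on that $\eta_0\ge0$.

A nonnegative maximum of $c'q$ over the unit vectors of a closed convex cone equals the distance from $c$ to the polar cone. Suppose that $\mathcal B_T$ holds and (B.1) fails. Then, for some $\tilde\phi\in\mathcal N_T$ and some true report, there are $\lambda_0,\dots,\lambda_K\ge0$ with
$$
\Big\|c(\tilde\phi)+\lambda_0\nu(\tilde\phi)+\sum_{k=1}^K\lambda_kv_k(\tilde\phi)\Big\|\le\eta_0+\Delta .
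$$
Let $S=1+\lambda_0+\dots+\lambda_K$. Since $\rho<1/2$, (A.3) implies that, for large $T$,
$$
\Big\|c+\lambda_0\nu+\sum_{k=1}^K\lambda_kv_k\Big\|\le\eta_0+2\Delta S. \tag{B.2}
$$

Write $v_k=\tau_kq_0+w_k$ and $c=\eta_0q_0+c_\perp$, with $w_k$ and $c_\perp$ orthogonal to $q_0$. Here $\tau_k=|q_0'z_{t_k}|$ because the report is true, and $c_\perp\ne0$. The component along $q_0$ of the vector in (B.2) is $\eta_0+\lambda_0\nu'q_0+\sum_k\lambda_k\tau_k$, and each term is nonnegative. Hence
$$
\lambda_0/S\le C\Delta,\qquad \sum_k\lambda_k\tau_k/S\le2\Delta .
$$
The orthogonal component has squared length at most $(\eta_0+2\Delta S)^2-\eta_0^2\le C\Delta S^2$.

*Step 2: discretization.* For $k\ge1$, let $\theta_k$ be $\lambda_k/S$ rounded down to a multiple of $\delta$. Using $1/S=1-\sum_{k\ge0}\lambda_k/S$ and $\|w_k\|\le\log T$, we obtain
$$
\sum_k\theta_k\tau_k\le2\Delta,\qquad \Big\|\Big(1-\sum_k\theta_k\Big)c_\perp+\sum_k\theta_kw_k\Big\|\le C\delta\log T. \tag{B.3}
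$$
As $c_\perp\ne0$, the second inequality forces $\max_k\theta_k\ge1/(C\log T)$.

*Step 3: counting.* Only dates with $\theta_k>0$ enter (B.3). Fix $j\le K$ such dates, their signs, and grid values with $\max_k\theta_k\ge1/(C\log T)$. The $\tau_k$ are half-normal, the $w_k$ are standard normal in $q_0^\perp$, and all are independent. The probability of (B.3) is therefore at most
$$
(C\delta\log^2T)^m\prod_k\frac{2\Delta}{\theta_k}.
$$
The sum of $2\Delta/\theta$ over the positive grid values $\theta\le1$ is at most $C\delta\log T$. Summing over grid values, signs and dates bounds the probability of failure on $\mathcal B_T$ by
$$
(C\delta\log^2T)^m\sum_{j=1}^K(CT\delta\log T)^j=O\big(T^{K-\rho(m+K)/2}\log^{2m+K}T\big).
$$
This tends to zero because $\rho>r_K$. ∎

**Proof of Theorem 4.2(ii).** Let $J=\min(K,m)$. Then $3J>m$, so we can take $\Delta=T^{-\rho}$ with $1/2<\rho<r_J$. Choose $\mathcal K$ as in Lemma A.2(c). Since $\bar v'c=\eta_0^2-\|c\|^2<0$, we may arrange that $v_k'c<0$ on $\mathcal K$ for every $k$.

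*Step 1: the report.* Fix a large $M$. The constants below do not depend on it. Cover the sphere of radius $M$ in $\mathbb R^d$ by finitely many unit balls, and apply Lemma A.3 to their indicators. By Lemma A.2(c), with probability tending to one, each ball contains $g_R$ for some report with $\kappa(q_0,v_R)>0$.

Write $Z=(\xi',\zeta)'$ for $Z(q_0)$. Select one of these reports with $\|g_R-M\xi/\|\xi\|\,\|\le2$. It is true at $(\phi,q_0)$ and satisfies
$$
0\le u-\eta_0\le\Delta,\qquad \|q^*-q_0\|\le C\sqrt\Delta,\qquad |\sigma-M|\le C .
$$
By (A.5),
$$
\sqrt T(\eta_0-\hat u)=D'Z+o_p(1)\ge M\|\xi\|-C\|Z\|-o_p(1). \tag{B.4}
$$

*Step 2: the posterior.* By Lemma A.4, no draw in $\mathcal N_T$ is discarded. Apply (A.4) at $\tilde\phi$ and at $\hat\phi$, and subtract. Up to a negligible error, $\sqrt T\{u(\tilde\phi,R)-\hat u\}$ is a linear function of $\sqrt T(\tilde\phi-\hat\phi)$. For fixed $M$ its coefficients are bounded, and its variance under $N(0,\Omega)$ is $\sigma^2$. For any $\alpha_1\in(\alpha,1)$, Assumption 4.1 then shows that the posterior $\alpha_1$-quantile of $u(\tilde\phi,R)$ is
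$$
u_1=\hat u+\{\Phi^{-1}(\alpha_1)\sigma+o_p(1)\}/\sqrt T .
$$
The one-sided region ends at or below $u_1$.

For the two-sided region, note that $\nu'c=e_i'C_he_1\le0$. Let $l_0(\tilde\phi)$ be the minimum of $c(\tilde\phi)'q$ over $\mathbb S$ under the normalization alone. Near $\phi$, it is minus the length of the projection of $-c(\tilde\phi)$ on a half-space. It is thus Lipschitz, and its minimizer is continuous and equals $-c/\|c\|$ at $\phi$. Since $v_k'c<0$ on $\mathcal K$, (A.3) shows that this minimizer satisfies the NR throughout $\mathcal N_T$. So $l(\tilde\phi,R)=l_0(\tilde\phi)$ there.

Choose $C_1$ so that, with probability tending to one, the event $|l(\tilde\phi,R)-l_0(\hat\phi)|>C_1/\sqrt T$ has posterior probability below $\min(\alpha,\alpha_1-\alpha)$. The interval $[l_0(\hat\phi)-C_1/\sqrt T,\ u_1]$ then has robust credibility at least $\alpha$. Any interval with that credibility starts at or below $l_0(\hat\phi)+C_1/\sqrt T$. A shortest one therefore ends at or below $u_1+2C_1/\sqrt T$.

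*Step 3: coverage.* In either case, (B.4) shows that the limit superior of the hindsight coverage is at most
$$
\Pr\big(\|\xi\|\le\Phi^{-1}(\alpha_1)+C(1+\|Z\|)/M\big),\qquad Z\sim N(0,I_{d+1}),
$$
where $C$ may depend on $\alpha_1$. Let $M\to\infty$ and then $\alpha_1\downarrow\alpha$. ∎

**Proof of Theorem 5.1.** For each list of dates, almost surely exactly one vector of signs is true. Hence, for any event $F$ concerning $(Y,R)$,
$$
P^{ran}_{\phi,q_0}(F)=2^KE\operatorname{Av}\big[1_F\,1\{v_k'q_0>0\text{ for all }k\}\big]. \tag{B.5}
$$
Define $\mathcal H$ as in the proof of Lemma A.1. Take a compact $\mathcal K\subset\mathcal H$ and $\Delta=T^{-\rho}$.

Let $A(q)$ be the event that $U_T(Y,R)\ge c'q$ for every $R$ that is true at $(\phi,q)$. The law of $Y$ does not depend on $q$. Validity thus gives $\liminf P_\phi(A(q))\ge\alpha$ for $\mu$-almost every $q$ with $\nu'q\ge0$.

If $\kappa(q,v_R)>0$, then $R$ is true at $(\phi,q)$ and $c'q\ge u-\Delta$. On $A(q)$ it follows that $U\ge u-\Delta$. By (A.1),
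$$
1\{v_R\in\mathcal K,\ U\ge u-\Delta\}\ge\int\kappa(q,v_R)1_{A(q)}\,d\mu(q).
$$
Average over reports and take expectations. Lemma A.3 with $f=1$ gives
$$
E\operatorname{Av}\big[1\{v_R\in\mathcal K,\ U\ge u-\Delta\}\big]\ge\int\bar\kappa(q)P_\phi(A(q))\,d\mu(q)-o(1).
$$
Since $\bar\kappa\le C$, the last integral is at least
$$
\alpha\Pr(V\in\mathcal K)-C\int_{\nu'q\ge0}\{\alpha-P_\phi(A(q))\}_+\,d\mu(q). \tag{B.6}
$$
The second term vanishes by dominated convergence. Use (B.5) and let $\mathcal K$ increase to $\mathcal H$. Validity was used only at the given $\phi$, which proves the last claim. ∎

**Proof of Theorem 5.2.** Take $\Delta=T^{-\rho}$ with $1/2<\rho<r_J$, and fix $\delta>0$. Choose finitely many nonnegative, uniformly continuous functions $f_0,f_1,\dots$ on $\mathbb R^d$ that sum to one, none identically zero. Require that $f_0$ vanishes on the ball of radius $1/\delta$ and that the others have supports of diameter at most $\delta$. Put
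$$
\omega(g,\xi)=\sum_j\frac{f_j(g)f_j(\xi)}{Ef_j(G)} .
$$
This function is bounded and uniformly continuous, and
$$
E\,\omega(G,\xi)=E\,\omega(g,G)=1\quad\text{for all }g,\xi. \tag{B.7}
$$
We use $\omega$ to favor reports whose lags are aligned with the estimation error. We then show that the weights disappear after averaging over $B$.

*Step 1: aligned reports force a wide interval.* Fix $B$ and a compact $\mathcal K\subset\mathcal H$. With $A(q)$ as in the previous proof, let
$$
A_\delta(q)=A(q)\cap\big\{\|\xi(q)\|\le1/\delta,\ \ \|\xi(q)\|-|\zeta(q)|>b+3\delta\big\}.
$$
For almost every $q$ with $\nu'q\ge0$, its probability has limit inferior at least
$$
\alpha_\delta=\alpha-\Pr(\chi_d>1/\delta)-\Pr(\chi_d-|\zeta|\le b+3\delta).
$$

Suppose that $A_\delta(q)$ holds and that $\kappa(q,v_R)\,\omega(g_R,\xi(q))>0$. Then $U\ge u-\Delta$, $\|q-q^*\|\le C\sqrt\Delta$ and $\|g-\xi(q)\|\le\delta$. From (5),
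$$
\frac1\sigma D'\binom g0=\frac{\sigma^2-D'\gamma}{\Lambda\sigma}\ge\frac{\sigma-\|\gamma\|}{\Lambda}\ge\|g\|-\frac{2\|\gamma\|}\Lambda .
$$
Combining this with (A.5) and $\sqrt T\Delta\to0$ gives
$$
\frac{\sqrt T(U-\hat u)}\sigma\ge\frac{D'Z(q)}\sigma-o_p(1)\ge\|\xi(q)\|-|\zeta(q)|-2\delta-\frac{2\|\gamma\|}\Lambda-o_p(1).
$$
The right side exceeds $b+\delta-2\|\gamma\|/\Lambda-o_p(1)$, and the remainders are uniform in $q$ and $R$. By Lemma A.4, outside a single event of vanishing probability, $F$ holds for every such pair $(q,R)$.

*Step 2: averaging over reports.* Apply Lemma A.3 to each $f_j$. Since the $f_j$ sum to one,
$$
\sup_qE\big|\operatorname{Av}[\kappa(q,v_R)\,\omega(g_R,\xi(q))]-\bar\kappa(q)\big|\to0 .
$$
Step 1 and the argument at (B.6) now yield
$$
\liminf_TE\operatorname{Av}\Big[1_F\int\kappa(q,v_R)\,\omega(g_R,\xi(q))\,d\mu(q)\Big]\ge\alpha_\delta\Pr(V\in\mathcal K).
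$$
The exceptional event of Step 1 is negligible because the inner integral is at most $\sup\omega$.

By uniform continuity, (A.2) and Lemma A.4, the inner integral equals $\omega(\hat g,\xi(\hat q^*))+o_p(1)$ uniformly over $v_R\in\mathcal K$. It is zero for other reports. Let $\hat F$ be the event that $F$ holds and $\hat v_k'q_0>0$ for all $k$. By (A.3), with probability tending to one, these extra inequalities hold for every report with $v_R\in\mathcal K$. Letting $\mathcal K$ increase to $\mathcal H$, we obtain for each $B$ that
$$
\liminf_TE\operatorname{Av}\big[1_{\hat F}\,\omega(\hat g,\xi(\hat q^*))\big]\ge\alpha_\delta2^{-K}P_J(\phi,q_0). \tag{B.8}
$$

*Step 3: removing the weights.* Draw $B$ from $\pi$. By Fatou's lemma, (B.8) continues to hold when both sides are integrated against $\pi$. We have $\xi(q)=\Xi q$, where
$$
\Xi=\sqrt T\,\hat\Gamma^{1/2}(\hat B-B)'(\Sigma_{tr}^{-1})' .
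$$
With $\Sigma$ fixed, the likelihood of $B$ is proportional to $\exp\{-\operatorname{tr}(\Xi'\Xi)/2\}$. Given $Y$, the density of $\Xi$ is thus proportional to the standard normal density times
$$
\pi\big(\hat B-T^{-1/2}\Sigma_{tr}\Xi'\hat\Gamma^{-1/2}\big).
$$
The density $\pi$ is bounded, and it is almost surely positive and continuous at the drawn value of $B$, to which $\hat B$ converges. By dominated convergence, the conditional law of $\Xi$ tends to the standard normal law in total variation, in probability.

Now $\hat F$, $\hat g$ and the unit vector $\hat q^*$ are functions of $(Y,R)$ alone. By (B.7), $E[\omega(\hat g,\Xi\hat q^*)\mid Y]=1+o_p(1)$ uniformly over the reports in $\hat F$, and the remainder is bounded. Therefore
$$
\liminf_T\int E\operatorname{Av}[1_{\hat F}]\,\pi(B)\,dB\ge\alpha_\delta2^{-K}\int P_J(\phi,q_0)\,\pi(B)\,dB .
$$
For each $B$, the expected fraction of reports in which some $\hat v_k'q_0$ and $v_k'q_0$ differ in sign tends to zero. This follows from (A.3), because $v_k'q_0$ is standard normal. Apply dominated convergence and (B.5), and let $\delta\downarrow0$. ∎

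**Proof of Theorem 6.1.** Let $a_0=a(q_0)$ and $\tilde a=a_0/(a_0'\hat\Sigma a_0)^{1/2}$. Put
$$
\tilde q=\hat\Sigma_{tr}'\tilde a,\qquad \tilde\xi=\sqrt T\,\hat\Gamma^{1/2}(\hat B-B)'\tilde a .
$$
Then $\tilde q\in\mathbb S$, $\hat\nu'\tilde q=e_1'\tilde a>0$ and $\hat c'\tilde q=\psi(\hat\phi,a_0)$. For every $t$,
$$
\tilde q'\hat z_t+x_t'\hat\Gamma^{-1/2}\tilde\xi/\sqrt T=\tilde a'(y_t-Bx_t),
$$
which is a positive multiple of the true shock. The sign conditions in (7) therefore hold for every true report.

Choose $\tilde\zeta$ so that $\tilde Z=(\tilde\xi',\tilde\zeta)'$ solves $\eta_0=\hat c'\tilde q+\gamma(\hat\phi,\tilde q)'\tilde Z/\sqrt T$. By (4), continuity of $\gamma$ and $\gamma_2>0$, we have $\tilde Z=Z(q_0)+o_p(1)$. The event $\|\tilde Z\|\le\chi_{d+1,\alpha}$ does not involve the report, and its probability tends to $\alpha$. On this event, $\eta_0\in CI_T^*$ for all true reports. This proves validity.

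For the bound on $U^*$, let $(q,Z)$ satisfy (7). Equation (3) at $\hat\phi$ gives
$$
\hat c'q\le\hat u-\frac{\hat u}2\|q-\hat q^*\|^2+\frac{\hat\Lambda\hat g'\xi}{\sqrt T}.
$$
Adding $\gamma(\hat\phi,q)'Z/\sqrt T$ to both sides, we obtain
$$
\hat c'q+\frac{\gamma(\hat\phi,q)'Z}{\sqrt T}\le\hat u+\frac{\hat D'Z}{\sqrt T}+\frac{\hat L\chi_{d+1,\alpha}}{\sqrt T}\|q-\hat q^*\|-\frac{\hat u}2\|q-\hat q^*\|^2 .
$$
Use $\hat D'Z\le\chi_{d+1,\alpha}\hat\sigma$ and maximize the quadratic in $\|q-\hat q^*\|$. ∎
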